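# Depth Extrapolation from One Example, and Its Failure with Unlimited Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder Transformers can represent functions that complete balanced parentheses at every nesting depth, yet trained models fail on prefixes much deeper than their training data. We determine whether training selects an extrapolating solution in two settings. First, we train a uniform attention head on one word, by gradient descent with weight decay. For all but a vanishing fraction of the words under any given depth bound, it reaches in polynomially many steps a model that completes every prefix of every depth. Adding a residual connection provably destroys this property. Second, we consider full softmax decoders, with a fixed number $L\ge3$ of layers and arbitrarily large width, trained with small weight decay $\lambda$ on all words of length $n$ and depth at most $q$. Every near-minimizer fits this distribution, and its accuracy vanishes at depths beyond a polynomial in $q\log(n/\lambda)$. The same architecture contains a model that fits the distribution and extrapolates.

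## 1 Introduction

Nesting depth measures how hard a formal statement is, independently of its length. Transformers can represent bounded Dyck languages (Yao et al., 2021), and they can do so in many different ways (Wen et al., 2023). Such constructions do not say which solution training will return (Altabaa et al., 2026). The paper *Depth Extrapolation of Decoders Trained on Nested Structures*, cited below as [DE], makes this gap concrete. It builds an attention head that fits one word and completes parentheses at every depth. It then observes that trained decoders do not extrapolate, and attributes this to the implicit bias of gradient descent. We ask: *when shallow data admit an extrapolating solution, does training select it?*

In Section 3 we show that it does for the attention head of [DE], with an untied output vector. From almost any single word, gradient descent learns in polynomial time to complete all prefixes. The reason is an exact identity: memorizing the word forces negative feedback on the stack size. This answers, for one training word, the question in [DE] of how to steer gradient training toward stable solutions. With a residual connection, the same procedure replays the training word and fails two levels above its depth.

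In Section 4 we prove an asymptotic form of the failure observed in [DE]. The model has softmax attention, MLPs, normalization and learned positional embeddings, and the training set contains every shallow word. Shallow words can be predicted from a short window, at a cost in norm that is polylogarithmic in the length and the inverse error. Weight decay therefore keeps every near-minimizer too small to track a deep stack, even when the decay coefficient is exponentially small in a power of the test depth.

Earlier guarantees mostly concern length. Huang et al. (2025) analyze an idealized regularized learner, and Yang et al. (2026) study how long its training strings must be. Here the length is fixed and only the depth changes. The closest negative results are those of Hahn (2020) and Hahn and Rofin (2024). Their soft-attention bounds depend exponentially on the query and key norms, and we need polynomial dependence. We obtain it by adapting the circuit simulation of hard attention due to Hao et al. (2022). The bias of gradient descent toward small norm in linear models is classical (Soudry et al., 2018). Section 3 determines what the small-norm solution does away from its training word.

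## 2 Notations and problem setting

Fix a length $n=2N\ge4$. We write $+1$ for '(' and $-1$ for ')'. The stack size after $r$ tokens is $h_r(z)=z_1+\dots+z_r$. For $1\le q\le N$, let $\mathcal D_{n,q}$ be the set of words with $0\le h_r\le q$ for all $r$ and $h_n=0$. Let $\mathcal U_q$ be the uniform distribution on it. A *prefix* is a nonempty proper prefix of a word in $\mathcal D_{n,N}$.

A model maps $z_{:r}$ to a logit $f(z_{:r})$ and emits $+1$ with probability $\sigma(f(z_{:r}))$, where $\sigma$ is the logistic function. Its loss on a word $s$ is
$$\ell(s)=\sum_{r=1}^{n-1}\log\big(1+e^{-s_{r+1}f(s_{:r})}\big).$$

As in [DE], any balanced completion of length $n$ counts as a success. There are only two kinds of *forced move*: the model must open when $h_r=0$, and it must close when $h_r=n-r$.

We measure success in the worst case and failure on average. A model is an **$\varepsilon$-completer** if it completes every prefix with probability at least $1-\varepsilon$. For $D\le N$ and $1\le T<n$, the accuracy $\mathrm{Acc}(D,T)$ is the probability of completing $s_{:n-T}$ when $s\sim\mathcal U_D$.

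## 3 Gradient descent on one word extrapolates to every depth

### 3.1 The head and its training word

With uniform attention, token embeddings $E_\pm\in\mathbb R^d$ and positional embeddings $B_i\in\mathbb R^d$, the logit is
$$f(z_{:r})=\Big\langle w,\ \frac1r\sum_{i\le r}(E_{z_i}+B_i)\Big\rangle,\qquad w=V^{\mathsf T}u. \tag{1}$$
Here $V$ is the value matrix and $u$ is the output vector. Unlike [DE], we do not tie $u$ to $E$. The dimension $d\ge1$ is arbitrary.

A *turn* of a balanced word $s$ is an index $r$ with $s_r\ne s_{r+1}$. Let $\tau(s)$ be the sum of these indices. Let $\pi(s)$ count the indices $3\le r\le N/4$ at which $s_{r-1}s_rs_{r+1}s_{r+2}$ reads `()((`. For $0<\kappa\le1$, call $s$ **$\kappa$-winding** if
$$\omega(s):=\tau(s)+\tfrac N4\pi(s)\ \ge\ (1+\kappa)(N+1)(N+\tfrac12).$$

**Proposition 3.1.** *There is an absolute constant $\kappa_0>0$ such that the fraction of $\kappa_0$-winding words in $\mathcal D_{n,q}$ tends to one as $n\to\infty$, uniformly in $q$.*

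The depth-4 word on which the decoder of [DE] failed, `(()((()))((()()()))()(()))(()())`, has $\tau=286$ and $\pi=1$. It is therefore $0.03$-winding.

### 3.2 Positional embeddings memorize, token embeddings stabilize

**Theorem 3.2** (Extrapolation from one word). *There is an absolute constant $C$ with the following property. Let $s$ be $\kappa$-winding, let $\|w\|=1$, and let $0<\lambda\le\lambda_0:=(\kappa/n)^{C/\kappa}$. Run gradient descent with step $1/n$ on*
$$\ell(s)+\lambda\big(\|E\|_F^2+\|B\|_F^2\big) \tag{2}$$
*from any initial embeddings $\theta_0$. The minimizer, and every iterate after $(n/\lambda)\log(2\|\theta_0\|+2n/\lambda)$ steps, satisfy:*

- ***Memorization.*** *Every prefix of $s$ is completed into $s$ with probability at least $1-\lambda^{\kappa/4}$.*
- ***Extrapolation.*** *The model is a $\lambda^{\kappa/4}$-completer.*

By Proposition 3.1, one random word of any bounded depth and $n^{O(1)}$ gradient steps suffice to complete prefixes of all depths up to $N$.

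**Stability.** Model (1) can be written as $rf(z_{:r})=b_r-a\,h_r(z)$. When $a>0$, it pulls the stack toward that of the training word, which is the attractive regime of [DE]. The loss alone does not constrain $a$, because the positional terms $b_r$ can fit $s$ for every value of $a$. At the minimizer of (2), however,
$$\langle w,E_+\rangle=-\frac1{N+1}\sum_{\text{turns }r}r\,|f(s_{:r})|. \tag{3}$$
Every memorized turn thus makes an open parenthesis count against opening another. For a winding word, the resulting feedback overrules the memorized token at every forced move.

**Training all the weights.** The conclusion survives when $V$ and $u$ are trained too, although the objective is then nonconvex.

**Corollary 3.3.** *Let $s$ be $\kappa$-winding, $0<\Delta\le1$ and $0<\lambda\le\lambda_0\Delta^2/n^2$. Add $\lambda(\|V\|_F^2+\|u\|^2)$ to (2). Every critical point in $(E,B,V,u)$ with objective at most $(n-1)\log2-\Delta$ is a $\lambda_0^{\kappa/4}$-completer. Every gradient flow trajectory that reaches this level converges to such a point.*

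The value $(n-1)\log2$ is the loss of guessing with a fair coin.

### 3.3 A residual connection removes the feedback

**Proposition 3.4.** *Add $\langle u,E_{z_r}+B_r\rangle$ to (1), where $u$ and $w$ are fixed and linearly independent and $\|w\|=1$. Let $n$ be large enough in terms of $u,w$, and let $0<\lambda\le n^{-C}$. For every $s\in\mathcal D_{n,q}$ with $q\le N-2$, there is a prefix of depth at most $q+2$ that the minimizer of (2) completes with probability at most $\sqrt\lambda$.*

On this prefix the model replays the second half of its training word. Figure 4 of [DE] shows similar behavior in a residual decoder trained on one word.

## 4 Deep decoders trained on all shallow words do not extrapolate

### 4.1 Architecture and objective

Let $\mathrm{LN}(x)=x/\sqrt{1+\|x\|^2}$. Starting from $X_i=E_{z_i}+B_i$, each of $L$ layers computes
$$\alpha^k_{i,\cdot}=\operatorname{softmax}_{j\le i}\big\langle Q_k\mathrm{LN}(X_i),K_k\mathrm{LN}(X_j)\big\rangle,$$
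$$Y_i=X_i+\sum_k\sum_{j\le i}\alpha^k_{ij}\,O_kV_k\mathrm{LN}(X_j),\qquad X_i\leftarrow Y_i+U_2\,\mathrm{ReLU}(U_1\mathrm{LN}(Y_i)+c_1)+c_2,$$
where $k$ ranges over the heads. The logit is $\langle u,\mathrm{LN}(X_r)\rangle$, and arithmetic is exact. The *widths* are the number of heads and the embedding, head and hidden dimensions.

Let $\|\theta\|^2$ be the sum of squares of all parameters other than $E$ and $B$. The training objective is
$$J(\theta)=\mathbb E_{s\sim\mathcal U_q}\ell(s)+\lambda\|\theta\|^2=\log|\mathcal D_{n,q}|+\mathrm{KL}(\theta)+\lambda\|\theta\|^2.$$
Here $\mathrm{KL}(\theta)=\mathrm{KL}(\mathcal U_q\,\|\,\mathbb P_\theta)$, and $\mathbb P_\theta$ is the law of the word generated from '('. A *near-minimizer* is any $\theta$ with $J(\theta)\le\inf J+\lambda$.

### 4.2 Weight decay selects a model with bounded reach

**Theorem 4.1** (Failure with unlimited shallow data). *For every $L\ge3$ there is a constant $C$ with the following property. Let $0<\lambda\le1$ and $\Lambda=q\log(n/\lambda)$, and let all widths be at least $\Lambda^C$.*

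- ***Fit.*** *Every near-minimizer has $\mathrm{KL}(\theta)\le\lambda\Lambda^C$, and $\mathrm{Acc}(q,T)\ge1-\lambda\Lambda^C$ for all $T$.*
- ***No extrapolation.*** *Every near-minimizer satisfies, for all $D$ and $T$,*
$$\mathrm{Acc}(D,T)\le CT^{-1/6}+(\Lambda T)^C/\sqrt D .$$
- ***Realizability.*** *The same architecture contains a $\lambda$-completer with $\mathrm{KL}(\theta)\le\lambda$.*

**Scaling.** Put $c=1/(8C)$ and $T=\lceil D^c\rceil$. If $\Lambda\le D^c$, the accuracy at depth $D$ is $O(D^{-c/6})$. For example, take $q\le D^{c/2}$ and any $\lambda\ge n\exp(-D^{c/2})$. Then all near-minimizers fail, however wide the model is. With polynomially small weight decay, success on unrestricted Dyck words requires training depth $n^{\Omega(1)}$.

**Mechanism.** A random shallow word empties its stack within every window of $O(q^3\log(n/\lambda))$ tokens, with high probability. A decoder of norm $\Lambda^{O(1)}$ can read the stack size from this window. Every near-minimizer must compete with that decoder, so it also has norm $\Lambda^{O(1)}$. The following bound then applies. Define
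$$R(\theta)=2+\|u\|^2+\sum_{A}\|A\|_{\rm op}^2,$$
where $A$ ranges over the weight matrices of the layers.

**Proposition 4.2.** *For every $L$ there is a constant $C$ such that every $L$-layer decoder, with any widths and embeddings, satisfies*
$$\mathrm{Acc}(D,T)\le CT^{-1/6}+\big(R(\theta)\,T\log n\big)^C/\sqrt D.$$

**Gradient descent without weight decay.** The same obstruction applies to any run whose learning curve decays like $1/t$. The descent condition below holds for gradient descent on a smooth loss when the step $\eta$ is at most the inverse smoothness constant.

**Corollary 4.3.** *Let $\mathcal L$ be a loss bounded below by $\mathcal L^*$. Suppose that for all $i<t$,*
$$\|\theta_{i+1}-\theta_i\|^2\le2\eta\big(\mathcal L(\theta_i)-\mathcal L(\theta_{i+1})\big)\quad\text{and}\quad\mathcal L(\theta_i)-\mathcal L^*\le\frac{G}{\eta(i+1)}.$$
*Then Proposition 4.2 applies to $\theta_t$ with $R(\theta_t)\le2R(\theta_0)+4G\log_2^2(2t)$.*

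**Conventions.** Theorem 4.1 also holds if $J$ penalizes the mean squared norm of the embeddings, since our comparison model has embeddings of norm $\Lambda^{O(1)}$. The usual RMS normalization, with stabilizer $\epsilon\le1$, differs from $\mathrm{LN}$ by scalar rescalings. Using it multiplies $\Lambda$ by a polynomial in the dimension and $1/\epsilon$.

## 5 Discussion

The preference for small norm has opposite effects in our two settings. When positional information must pass through an average, it creates feedback on the stack size, and one word suffices. When the model has a cheap local route to the training labels, it excludes the extrapolating solutions, even with every shallow word available.

The results have limits. Theorem 3.2 concerns one word, uniform attention and an untied output. Theorem 4.1 describes near-minimizers and does not prove that an optimizer reaches them. Its exponent depends on $L$, so it gives no numerical prediction at the length 32 used in [DE]. It also does not cover a full Frobenius penalty on the positional embeddings, which is the penalty that produces identity (3). Can that penalty restore extrapolation in a deep decoder? Is the true reach of the models in Theorem 4.1 nearly linear in $q$? Is there an analogue of (3) for several bracket types?

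# Appendix: Proofs of the theoretical results

## A.1 Random words of bounded depth

Let $P$ be the adjacency matrix of the path on $\{0,\dots,q\}$, and let $Z_k(h)=(P^k)_{h,0}$. With $\phi_j=\pi j/(q+2)$, the standard diagonalization gives
$$Z_k(h)=\frac2{q+2}\sum_{j=1}^{q+1}\sin\phi_j\,\sin((h+1)\phi_j)\,(2\cos\phi_j)^k. \tag{4}$$
The top eigenvalue is $\rho=2\cos\phi_1$. Its positive unit eigenvector $v$ satisfies $v_0^2=v_q^2=\frac2{q+2}\sin^2\phi_1\ge(q+2)^{-3}$. Since $n$ is even, $|\mathcal D_{n,q}|=Z_n(0)\ge v_0^2\rho^n$.

**Lemma A.1.** *Let $s\sim\mathcal U_q$.*

*(a) $|\mathcal D_{n,q}|\ge2^n(2q+1)^{-n/q}$.*

*(b) For $1\le W<r<n$, the stack is nonempty at all times in $[r-W,r]$ with probability at most $(q+2)^3e^{-W/(q+2)^3}$.*

*(c) Let $M\le\sqrt q$ be even and put $y_t=h_{n-t}(s)$. Each nonnegative path $(y_0,\dots,y_M)$ from $0$ has probability at most $4(y_M+1)2^{-M}$.*

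*Proof.* (a) By (4), $Z_k(0)$ is the $k$-th moment of a random variable. Hence $Z_k(0)^{1/k}$ is nondecreasing over even $k$. Now $Z_{2q}(0)$ is a Catalan number and is at least $4^q/(2q+1)^2$.

(b) Deleting vertex $0$ leaves a matrix of norm $\rho'=2\cos(\pi/(q+1))$. So at most $\rho^{n-W}\rho'^W$ words have the property. Since $\tan x\ge x$, we have $\rho'/\rho\le e^{-1/(q+2)^3}$. Divide by $v_0^2\rho^n$.

(c) The probability is $Z_{n-M}(y_M)/Z_n(0)$. From (4) and $|\sin((h+1)\phi)|\le(h+1)|\sin\phi|$ we get $Z_{n-M}(h)\le(h+1)Z_{n-M}(0)$. Monotonicity of moments and (a) give
$$Z_{n-M}(0)/Z_n(0)\le Z_n(0)^{-M/n}\le2^{-M}(2q+1)^{1/\sqrt q}\le4\cdot2^{-M}.\qquad\square$$

*Proof of Proposition 3.1.* For a uniform string in $\{\pm1\}^n$, the mean of $\omega$ is $(1+\frac1{256}+o(1))N^2$. One token changes $\omega$ by $O(n)$. By McDiarmid's inequality, for large $n$ at most $2^ne^{-cn}$ strings have $\omega<(1+\frac1{400})N^2$, where $c>0$ is absolute. By Lemma A.1(a), these strings form a vanishing fraction of $\mathcal D_{n,q}$, uniformly over $q$ above an absolute constant $q_0$.

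Now fix $q\le q_0$. Start the Markov chain with transitions $P_{hh'}v_{h'}/(\rho v_h)$ at $0$. It gives probability $\rho^{-n}$ to each word of $\mathcal D_{n,q}$. So $\mathcal U_q$ is this chain conditioned on an event of probability at least $v_0^2$. The stationary law is $(v_h^2)$, and the stationary frequency of turns is
$$p_q=\sum_h\frac{\deg(h)\,v_h^2}{\rho^2}=\frac{1-v_0^2}{2\cos^2\phi_1}>\frac12 .$$
The ergodic theorem and summation by parts give $\tau/N^2\to2p_q>1$ in probability, also after conditioning. There are finitely many such $q$, so one $\kappa_0$ serves all cases. $\square$

## A.2 Training on one word

Put $H_r=h_r(s)$, $\bar m=\log(n^2/\lambda)$ and $m=(1-\kappa/4)\bar m$. For a large enough $C$, the assumption $\lambda\le\lambda_0$ gives
$$\log(10n^5\bar m^2)\le\kappa\bar m/4,\qquad m\ge 10. \tag{5}$$
Note that $\bar m\le\frac43m$ and $(1+\kappa)m\ge(1+\kappa/2)\bar m$.

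At the minimizer of (2), all embeddings are parallel to $w$. Write $E_\pm=e_\pm w$ and $B_i=\beta_iw$. For $1\le r<n$ define
$$g_r=\sum_{i\le r}(e_{s_i}+\beta_i),\qquad m_r=\frac{s_{r+1}g_r}r,\qquad \nu_r=\frac{s_{r+1}\,\sigma(-m_r)}{2\lambda r},$$
and set $g_0=0$. The stationarity conditions are
$$\beta_i=\sum_{r=i}^{n-1}\nu_r,\qquad e_\pm=\sum_{i:\,s_i=\pm1}\beta_i. \tag{6}$$
Call $r$ *active* if $|\nu_r|\ge n^{-2}$.

**Lemma A.2.** *Every $r$ has $m_r\ge m$. Every active $r$ has $m_r\le\bar m$. Some $r$ is active.*

*Proof.* Compare with the model that has $e_\pm=0$ and all margins equal to $\bar m$. It has $|\beta_i|\le2n\bar m$, so the minimum of (2) is at most $5\lambda n^3\bar m^2$, which is less than $1$ by (5). Each term of the loss obeys this bound. Thus $e^{-m_r}\le10\lambda n^3\bar m^2\le e^{-m}$.

If $r$ is active, then $e^{-m_r}\ge\sigma(-m_r)\ge\lambda/n^2$. If no index were active, (6) would give $|g_1|\le2<m$. $\square$

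Put $\mu=(e_++e_-)/2$, $a=(e_--e_+)/2$ and $b_r=r\mu+\sum_{i\le r}\beta_i$ for $0\le r\le n$. Then $\sum_i\beta_i=2\mu$, and for $1\le r<n$,
$$rf(z_{:r})=b_r-a\,h_r(z),\qquad b_r=aH_r+g_r,\qquad 2b_r-b_{r-1}-b_{r+1}=\nu_r. \tag{7}$$

**Lemma A.3** (Feedback gain). *We have $\mu\ge-\bar m$ and $2a\ge(n-1+\kappa N)\bar m$.*

*Proof.* Let $\Gamma=\sum_{\text{turns}}|g_r|$. The word has $N$ open parentheses, so (6) gives
$$(N+1)e_+=\sum_{i:\,s_i=1}(e_++\beta_i)=\sum_{i:\,s_i=1}(g_i-g_{i-1}).$$
This sum telescopes over each maximal run of open parentheses. A run ends at a turn where $g<0$. It starts after time $0$ or after a turn where $g>0$. The sum is therefore $-\Gamma$, which proves (3) and gives
$$a=\mu+\Gamma/(N+1). \tag{8}$$
Since $\pi(s)\le N/4$, the winding condition implies $\tau(s)\ge(N+1)(\frac{15}{16}N+\frac12)$. Consequently
$$\Gamma/(N+1)\ge m\big(\tfrac{15}{16}N+\tfrac12\big)\ge\bar m. \tag{9}$$

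Let $j$ be the last active index. Then $|(j+2)\mu-b_j|=|\sum_{r>j}(r-j)\nu_r|\le1$. By (7)–(9) and Lemma A.2, $b_j\ge(\mu+\bar m)H_j-j\bar m$. Hence
$$(j+2-H_j)\mu\ge-(j-H_j)\bar m-1,$$
and so $\mu\ge-\bar m$.

Next let $r$ be an index counted by $\pi(s)$. It is a turn, and we claim that $g_r\ge m(r+N/4)$. Here $N\ge12$, so (8) and (9) give $a\ge\frac34Nm$. The pattern gives $\nu_r>0$ and
$$b_{r-2}\ge aH_r+(r-2)m,\qquad b_{r+1}\ge a(H_r+1)+(r+1)m .$$

- If $r-1$ is active, then $b_{r-1}\ge a(H_r+1)-(r-1)\bar m$. From $2b_r\ge b_{r-1}+b_{r+1}$ we get $g_r\ge a-rm/6$.
- Otherwise $3b_r-b_{r-2}-2b_{r+1}=\nu_{r-1}+2\nu_r\ge-1$, so $g_r\ge rm+(2a-1)/3$.

Since $r\le N/4$, the claim holds in both cases. Therefore
$$\Gamma\ge m\,\omega(s)\ge(1+\kappa/2)(N+1)(N+\tfrac12)\bar m.$$
Substitute this and $\mu\ge-\bar m$ in (8). $\square$

*Proof of Theorem 3.2.* We first check both forced moves at the minimizer, using a discrete maximum principle.

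**Closing.** On $0\le j\le n-1$ let $\psi_j=b_j-a(n-j)+j^2/n^2$. At the endpoints, $\psi_0=-an$ and $\psi_{n-1}\le1-(n-1)m$.

At an interior maximizer $j$, (7) gives $\nu_j\ge2/n^2$. So $j$ is active and $s_{j+1}=1$, which forces $H_j\le n-j-2$. By Lemma A.3,
$$\psi_j\le-2a+j\bar m+1\le1-\kappa N\bar m.$$
In all cases $\max\psi\le1-\kappa Nm$. Thus every prefix with $h_r=n-r$ has logit at most $1-\kappa m/2$.

**Opening.** An empty stack occurs only at an even $r\in[2,n-2]$, and its logit is $b_r/r$. We show that $b_r\ge\kappa rm/2-1$. This is immediate if $s_{r+1}=1$.

Otherwise $H_r\ge2$, by parity. Let $p<r$ be the last index with $s_{p+1}=1$. Let $p'>r$ be the next such index, or $p'=n$ if there is none. Then $H_j=H_r+r-j$ for $p<j\le p'$, and $H_p=H_r+r-p-2$. Since $H_p\le p$, we have $p\ge r/2$. Let $j$ minimize
$$\chi_j=b_j+a(j-r)-(j-r)^2/n^2$$
over $[p,p']$. There are four cases.

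- If $j=p$, then $\chi_j\ge a(H_r-2)+pm-1\ge rm/2-1$.
- If $j=p'<n$, then $\chi_j\ge p'm-1$.
- The case $j=n$ is impossible, since $\beta_n=0$ gives $\chi_n-\chi_{n-1}\ge\mu+a-1>0$.
- If $j$ is interior, then $\nu_j\le-2/n^2$. So $j$ is active, and $\chi_j\ge aH_r-j\bar m-1\ge\kappa N\bar m-1$.

As $b_r=\chi_r\ge\chi_j$, the claim follows.

**Conclusion.** At the minimizer, every forced move and every training token has margin at least $\kappa m/2-1$. Each logit is a linear function of $(E,B)$ of norm at most $\sqrt2$. So at any point within distance $1/2$ of the minimizer, the probability of an error during generation is at most $ne^{2-\kappa m/2}\le\lambda^{\kappa/4}$.

Objective (2) is $2\lambda$-strongly convex and $n$-smooth, and its minimizer has norm at most $\sqrt{n/\lambda}$. Each step multiplies the distance to the minimizer by at most $1-2\lambda/n$. This gives the stated number of steps. $\square$

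*Proof of Corollary 3.3.* The logits are linear in each of $(E,B)$, $V$ and $u$. At a critical point these three blocks therefore have the same norm $\varrho$. Stationarity in $V$ gives $V=uy^{\mathsf T}$ for some $y$, so $\|w\|=\varrho^2$.

The bound on the objective forces some logit to have magnitude at least $\Delta/n$. Hence $\sqrt2\varrho^3\ge\Delta/n$, and so $\varrho^4\ge\Delta^2/n^2$. The rescaled embeddings $\varrho^2(E,B)$ are stationary for (2), with unit vector $w/\varrho^2$ and coefficient $\lambda/\varrho^4\le\lambda_0$. By convexity they minimize it, and Theorem 3.2 applies.

The objective is analytic and coercive, so gradient flow converges to a critical point by Łojasiewicz's theorem. $\square$

*Proof of Proposition 3.4.* Let $u_\perp\neq0$ be the component of $u$ orthogonal to $w$. The choice $E=0$, $B_r=s_{r+1}\bar m\,u_\perp/\|u_\perp\|^2$ has all margins equal to $\bar m$ and objective $O(\lambda n\bar m^2)$. So the minimizer has $\|E_+-E_-\|=O(\sqrt n\,\bar m)$. For large $n$, its margins are at least $3\bar m/4$, by the argument of Lemma A.2 with $\kappa=1$.

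Since $q\le N-2$, one of the first $N-1$ tokens of $s$ closes. Change it to an open parenthesis in $s_{:N}$. The result is a prefix of depth at most $q+2$. Along the continuation $s_{N+1},\dots,s_n$, each logit changes by at most $\|E_+-E_-\|/N\le\bar m/4$. The model emits this continuation except with probability $Ne^{-\bar m/2}\le\sqrt\lambda$, and it then ends with stack size $2$. $\square$

## A.3 A small decoder fits all shallow words

**Lemma A.4.** *Under the assumptions of Theorem 4.1, some decoder has $\mathrm{KL}(\theta)\le\lambda$ and $\|\theta\|\le\Lambda^{O(1)}$. Some other decoder has $\mathrm{KL}(\theta)\le\lambda$ and is a $\lambda$-completer.*

*Proof.* Put $\delta=\lambda/(20n)$ and $\Theta=\log(1/\delta)$. Under $\mathcal U_q$, the probability of opening after a prefix depends only on $r$ and $h=h_r$. Call it $p_r(h)$, and set it to $0$ if the pair $(r,h)$ does not occur. The target logit is
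$$t_r(h)=\sigma^{-1}\big(\delta+(1-2\delta)p_r(h)\big)\in[-\Theta,\Theta].$$

Let $S_j=h_r-h_{r-j}$ be the sum of the last $j$ tokens. Let $\hat h$ be the maximum of $S_j$ over $0\le j\le\min(W,r)$, capped at $q$. On $\mathcal D_{n,q}$ we have $\hat h=h_r$ whenever the stack is empty somewhere in this window. By Lemma A.1(b), some $W=O(q^3\log(n/\lambda))$ ensures $\mathbb P[\hat h\ne h_r]\le\delta/(\Theta+2)$.

Suppose the logit is always within $\delta$ of $t_r(\hat h)$. The divergence at one position is at most $5\delta$ when $\hat h=h_r$, and at most $\Theta+2$ otherwise. Hence $\mathrm{KL}(\theta)\le6n\delta\le\lambda$. We now realize such a logit, setting all unused weights to zero.

**Embeddings.** The token is stored as one sign. In separate coordinates, $B_r$ stores:

- a binary $\pm1$ code of $r$;
- for $1\le j\le W$, the code of $\max(r-j+1,1)$ and a sign indicating whether $j\le r$;
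- for $0\le h\le q$, a number $y_r(h)\in[-1,1]$, chosen below, together with $\sqrt{1-y_r(h)^2}$.

The remaining coordinates start at zero.

First suppose that attention is hard. Until the last step below, each sublayer writes a fixed number of signs into fresh coordinates. So $\mathrm{LN}$ multiplies by a known constant, which the next weights undo. For an integer $x$, the expression $2\,\mathrm{ReLU}(x+1)-2\,\mathrm{ReLU}(x)-1$ is the $\pm1$ indicator of $x\ge0$. An MLP therefore computes integer threshold gates exactly.

**Layers.** In layer 1, head $j$ matches position codes and copies the token at $\max(r-j+1,1)$. The MLP writes the indicators of "$j\le r$ and $S_j\ge k$", for $1\le j\le W$ and $1\le k\le q$. Each is a threshold gate with weights $O(W+q)$.

The MLP of layer 2 takes their OR over $j$, which gives the indicators $o_k$ of $\hat h\ge k$. With $o_0=1$ and $o_{q+1}=-1$, the MLP of layer 3 writes
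$$\sum_{h=0}^q\mathrm{ReLU}\big(y_r(h)-1+o_h-o_{h+1}\big)-1=y_r(\hat h).$$
Call this coordinate $y$. The other coordinates have a fixed squared norm $c-1$. Choose $u$ so that the logit is $\Theta\sqrt{c+1}\,y/\sqrt{c+y^2}$. This maps $[-1,1]$ onto $[-\Theta,\Theta]$, so we can choose $y_r(h)$ to produce $t_r(h)$.

**Softmax.** With a score gap $g$, each copied token has error at most $2ne^{-g}$. The rest of the network acts on each position separately and is $\Lambda^{O(1)}$-Lipschitz. So $g=O(\log(n\Lambda/\delta))$ gives logit error at most $\delta$. The number of nonzero weights and their magnitudes are $\Lambda^{O(1)}$.

**The extrapolating decoder.** Replace the heads of layer 1 by one uniform head that writes $\epsilon h_r/r$, and store $\epsilon/r$ in $B_r$. The linear form $\epsilon(h_r-k+\frac12)/r$ has magnitude at least $\epsilon/(2n)$. Two ReLUs with large weights compute its sign exactly, and we use this sign as $o_k$.

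The later weights do not depend on $\epsilon$. As $\epsilon\to0$, the logit tends to $t_r(\min(h_r,q))$. Choose $\epsilon$ so that the error is at most $\delta$. Then $\mathrm{KL}(\theta)\le\lambda$ as before. We have $p_r(q)=0$, $p_r(n-r)=0$ when $n-r\le q$, and $p_r(0)=1$ for even $r$. Each forced move thus fails with probability at most $2\delta$. $\square$

## A.4 Small decoders fail on deep words

Write $R=R(\theta)$. Circuits have unbounded fan-in AND and OR gates, and negations. The next lemma combines known devices: Maurey's sampling argument, the Lipschitz estimate for attention of Edelman et al. (2022), the encoding of hard attention of Hao et al. (2022), and enumeration of generated strings, as in Steifer (2026).

**Lemma A.5.** *There is a random circuit of depth $O(L)$ and size $S$, with $\log S\le(RT\log n)^{O_L(1)}$, that maps $n-T$ tokens to $T$ tokens. On every input, its output is within total variation distance $2/T$ of the decoder's completion.*

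*Proof.* **Stability.** The map $\mathrm{LN}$ is 1-Lipschitz and takes values in the unit ball. If every $X_i$ moves by at most $x$, each score moves by at most $2Rx$. Each attention distribution then moves by at most $4Rx$ in $\ell_1$. Since $\sum_k\|O_kV_k\|_{\rm op}\le R$, each $Y_i$ moves by at most $6R^2x$. The MLP sublayer is $2R$-Lipschitz. So errors of size $\xi$ in all attention outputs change the logit by at most $R(14R^3)^L\xi$. Choose $\xi$ so that this equals $T^{-2}$.

**Sampling.** Fix a layer and a position $i$, and let $\varrho=\sum_k\|O_kV_k\|_{\rm op}$. If $\varrho=0$, nothing needs to be done. Otherwise draw a head $k$ with probability $\|O_kV_k\|_{\rm op}/\varrho$, and then draw $j\sim\alpha^k_{i,\cdot}$. The vector $\varrho\,O_kV_k\mathrm{LN}(X_j)/\|O_kV_k\|_{\rm op}$ has norm at most $R$, and its mean is the attention output.

Layer by layer, replace each attention output by the average of $m=\lceil8R^2\xi^{-2}\log(nLT^2)\rceil$ independent draws. Given the earlier layers, the expected error is at most $R/\sqrt m\le\xi/2$. By McDiarmid's inequality, the error exceeds $\xi$ with probability at most $1/(nLT^2)$. Each next-token distribution therefore changes by at most $2T^{-2}$. Using fresh randomness for each generated token gives total distance at most $2/T$.

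**Circuit.** Draw $j$ as the maximizer of the score plus independent Gumbel noise. Draw each token by comparing its probability with a uniform variable. All the randomness is now independent of the input, so fix it.

Give each position a *label* at each layer. The initial label is its token. The next label consists of its previous label, the $m$ selected indices and their previous labels. A position and its label determine its hidden state. Labels have $b\le(m+1)^L(1+L\lceil\log_2n\rceil)$ bits.

Whether $j$ beats $j'$ in a given draw depends on three labels, so it has a DNF with at most $2^{3b}$ terms. An AND over $j'$ identifies the winner, and an OR over $j$ copies its index and label. One forward pass thus has depth $O(L)$ and size $2^{O(b)}$.

Finally, for each of the $2^T$ continuations, check in parallel that each of its tokens is the one emitted after the preceding tokens. Exactly one continuation passes, and the circuit outputs it. $\square$

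We use the iterated switching lemma (Håstad, 1986; Linial et al., 1993; see O'Donnell, 2014, Section 4.5) in the following form.

> For each circuit depth there is a constant $c$ with this property. Take a single-output circuit of that depth and size $S\ge2$, and let $\delta\le1/2$, $t=c\log(S/\delta)$ and $p=t^{-c}$. Leave each variable free independently with probability $p$, and fix the others uniformly. Except with probability $\delta$, the restricted function has a decision tree of depth at most $t$.

A coordinate is *sensitive* at $x$ if flipping it changes the output.

**Lemma A.6.** *Let $x\in\{\pm1\}^M$, $M\ge2$, have density at most $M^4$ with respect to the uniform distribution. For a circuit of constant depth and size $S$ with $T$ output bits, the expected number of sensitive coordinates at $x$ is at most $T(\log(SM))^{O(1)}$.*

*Proof.* Consider one output bit and take $\delta=M^{-5}$. Choose the free set independently of $x$, and fix the other variables as in $x$. The decision tree bound fails with probability at most $M^4\delta=1/M$. When it holds, at most $t$ free coordinates are sensitive. So $p$ times the expected number of sensitive coordinates is at most $t+1$. Sum over the output bits. $\square$

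*Proof of Proposition 4.2.* The idea is to swap a few visible tokens with hidden ones. This nearly preserves the test distribution and the model's answer, but it randomizes the correct answer.

Let $M=2\lfloor\sqrt D/2\rfloor$. We may assume that $T$ is large and that $M\ge2T$, since otherwise the bound exceeds $1$. Put $r=n-T$, $F=\lfloor T^{1/3}\rfloor$ and $I=\{n-M+1,\dots,r\}$.

Fix a circuit from Lemma A.5. Let $\gamma(s)$ be minus the sum of the tokens it outputs on $s_{:r}$. A balanced completion requires $\gamma(s)=h_r(s)$. It suffices to bound the probability of this event for $s\sim\mathcal U_D$. We apply Section A.1 with $q=D$.

**Sensitivity.** Given $s_{:n-M}$, the last $M$ tokens are uniform over $Z_M(y_M)$ strings. By Lemma A.1(c),
$$\mathbb P\big[Z_M(y_M)<2^M/M^4\big]\le4(M+1)^2/M^4.$$
Outside this event, Lemma A.6 applies to the last $M$ tokens. So the expected number of coordinates in $I$ at which $\gamma$ is sensitive is at most some $\Sigma\le(RT\log n)^{O_L(1)}$.

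**A good event.** Let $\mathcal G$ be the event that $y_t\ge2F$ for all $t\in[T/2,M]$, and that each of the two tokens fills at least a third of $I$. By Lemma A.1(c) and Hoeffding's inequality, the second condition fails with probability $O(1/M)$.

The weights $(y_M+1)2^{-M}$ are the law of the Markov chain that moves from $y$ to $y\pm1$ with probability $(y+1\pm1)/(2y+2)$. For this chain, $1/(y_t+1)$ is a supermartingale with mean $\binom t{\lfloor t/2\rfloor}2^{-t}\le t^{-1/2}$. By the maximal inequality, the chain violates the first condition with probability at most $2F/\sqrt{T/2}$. Hence $\mathbb P[\mathcal G^c]=O(T^{-1/6})$.

**Swaps.** Draw $i_1,\dots,i_F$ independently and uniformly from $I$. Put $s^0=s$, and obtain $s^l$ from $s^{l-1}$ by swapping positions $i_l$ and $r+l$. A swap changes $y_t$ by at most $2$, and only for $t\in[T/2,M]$. Since $M+2F\le D$, on $\mathcal G$ every $s^l$ belongs to $\mathcal D_{n,D}$.

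For fixed indices the swaps are bijections. So $s^l$ equals any given word with probability at most $1/|\mathcal D_{n,D}|$. This has two consequences.

First, the law of $s^F$ is within total variation distance $\mathbb P[\mathcal G^c]$ of $\mathcal U_D$. Second, since $i_l$ is independent of $s^{l-1}$, a union bound over the swaps gives
$$\mathbb P[\mathcal G,\ \gamma(s^F)\ne\gamma(s)]\le F\Sigma/|I|.$$

**Anticoncentration.** The indices are distinct except with probability $F^2/|I|\le T^{-1/3}$. When they are distinct,
$$h_r(s^F)=h_r(s)+\sum_l s_{r+l}-\sum_l s_{i_l}.$$
Given $s\in\mathcal G$, the $s_{i_l}$ are independent, identically distributed signs, and each value has probability at least $1/3$. Their sum takes any given value with probability $O(F^{-1/2})$. Thus $\mathbb P[\mathcal G,\ h_r(s^F)=\gamma(s)]=O(T^{-1/6})$.

Combining these bounds,
$$\mathbb P[\gamma(s)=h_r(s)]\le\mathbb P[\gamma(s^F)=h_r(s^F)]+\mathbb P[\mathcal G^c]\le O(T^{-1/6})+2F\Sigma/M.$$
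Average over the circuit and add the simulation error $2/T$. $\square$

*Proof of Theorem 4.1.* Compare a near-minimizer with the first decoder of Lemma A.4:
$$\mathrm{KL}(\theta)+\lambda\|\theta\|^2\le2\lambda+\lambda\Lambda^{O(1)}.$$
This bounds $\mathrm{KL}(\theta)$ and gives $R(\theta)\le2+\|\theta\|^2\le\Lambda^{O(1)}$. By the chain rule and data processing for the divergence,
$$\mathrm{KL}(\theta)\ge\mathbb E\big[-\log\mathbb P_\theta(\text{balanced}\mid s_{:n-T})\big]\ge1-\mathrm{Acc}(q,T).$$
This proves the first claim. The second follows from Proposition 4.2 and $\log n\le\Lambda$. The second decoder of Lemma A.4 proves the third. $\square$

*Proof of Corollary 4.3.* Split the steps into the blocks $2^j-1\le i<2^{j+1}-1$. By Cauchy–Schwarz and the two hypotheses, the squared displacement within a block is at most $2^j\cdot2\eta\cdot G/(\eta2^j)=2G$. There are at most $\log_2(2t)$ blocks, so $\|\theta_t-\theta_0\|^2\le2G\log_2^2(2t)$. Finally, $R(\theta_t)\le2R(\theta_0)+2\|\theta_t-\theta_0\|^2$. $\square$
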